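# Polynomial-Time Learning of Mixtures of Linear Classifiers from Two Labels per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of linear classifiers, each user draws a hidden unit vector from an unknown distribution and labels Gaussian examples by the sign of their inner product with it. With one label per user, the known algorithms for $K$ components in $\mathbb R^n$ take super-polynomial time, and a statistical query lower bound indicates that this is unavoidable. We show that a second label from the same user removes the obstruction. Every $K$-component mixture can then be learned to Wasserstein error $\epsilon$ from $n\cdot\mathrm{poly}(K/\epsilon)$ users in time $\mathrm{poly}(n,K,1/\epsilon)$, with no assumption on the separation or the weights. This follows from a list-decoding guarantee: in polynomial time, we locate to accuracy $O(\epsilon)$ every ball of radius $\epsilon$ that contains an $\alpha$ fraction of the users, even if the other users follow arbitrary nonlinear rules. We also show that one label suffices for polynomial time when the hidden vectors lie in an unknown hemisphere with inverse-polynomial margin. Both results extend to populations produced by Lipschitz generative models of fixed latent dimension.

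## I. Introduction

Many data sets consist of a few binary responses from each of a large number of sources. In the basic linear model, a source, which we call a *user*, has a hidden vector $u$ drawn from a distribution $\mu$ on the unit sphere. The user responds to an example $a\sim\mathcal N(0,I_n)$ with $\mathrm{sign}\langle a,u\rangle$. The task of learning $\mu$ arises for mixtures of linear classifiers [1]–[3], binary choice with random coefficients [4], [5], and populations of preferences [6]. It also arises when a signal model is learned from 1-bit measurements alone [7].

When each user gives one label, the problem has a computational barrier. Suppose that $\mu$ has $K$ atoms that are $\Delta$-separated up to sign. Polynomially many samples suffice, but the best known algorithms take time $\min\{n^{O(\Delta^{-2}\log K)},(n/\Delta)^{O(K)}\}$ [2]. Moreover, no statistical query (SQ) algorithm has polynomial complexity [3].

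In applications, a user can usually be asked more than one question. Ge *et al.* [6] recently showed that two responses per user identify $\mu$. These works leave open whether two responses, or any constant number of them, make $\mu$ *efficiently* learnable in high dimension.

In this paper, we answer this question by giving an algorithm that uses two labels per user and is polynomial in all parameters.

### A. Related Work

**One label per user:** Sun, Ioannidis and Montanari [1] estimate the span of the components by a spectral method. Chen, De and Vijayaraghavan [2] recover the components in the running times above. Diakonikolas, Kane and Sun [3] consider uniform mixtures with separation $\Omega(\Delta)$, where $K^{-1/10}\le\Delta<1$. They prove that an SQ algorithm attaining total variation error $c\Delta/K$ needs either tolerance $n^{-\mathrm{poly}(1/\Delta)\log K}$ or $2^{n^{\Omega(1)}}$ queries. In econometrics, $\mu$ is made identifiable by assuming that it is supported in a hemisphere, and estimation is studied in fixed dimension [4], [5].

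**Several labels per user:** Besides identifiability, [6] gives polynomial sample bounds for each fixed moment of $\mu$. Tachella and Jacques [7] give an information-theoretic guarantee for identifying a $k$-dimensional support to accuracy $\epsilon$, which requires at least order $k/\epsilon$ bits per signal.

For mixed linear *regression*, Kong *et al.* [8] estimate the span of the components from cross-moments of pairs of examples, and our first step is the same. Their clustering step needs users with about $\sqrt K$ examples. This is reduced to a logarithmic number in [9], at quasi-polynomial cost.

**Implicit moment methods:** The closest techniques are those of Liu and Li [10] and Diakonikolas and Kane [11]. They handle moment tensors of logarithmic order through nested projections and low-rank estimators of Hermite tensors. We use both devices, with the following differences:

- Their cost is exponential in the tensor order, which can grow with the accuracy. For example, [11] learns positive combinations of $K$ ReLUs in time $\mathrm{poly}(n,K)2^{\mathrm{poly}(1/\epsilon)}$. We use these tensors only to gain a constant factor in accuracy, and then rescale the problem.
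- We control the size of the projections by a trace bound instead of the number of components, so most users can be arbitrary. Similar thresholding is used for agnostic learning of matrix product states in [12].
- We extract vectors from the projections without any separation condition. Our procedure is related to Gaussian reweighting in [13] and to conditioning on local measurements in [14].

Our rescaling is margin-based localization [15], in the rejection sampling form of [16]. We keep the candidate list short by a Parseval-type bound, as in the Goldreich–Levin algorithm [17].

### B. Contributions

- In Section II, we give a polynomial-time algorithm that uses two labels per user to find every cluster of linear users in an arbitrary population. The number of users is linear in $n$, which is optimal.
- In Section III, we give a polynomial-time algorithm that uses one label per user, when all users are linear and lie in an unknown hemisphere with a margin.
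- In Section IV, we learn the whole distribution in both settings. For $K$-component mixtures, this replaces the running times of [2] by a polynomial in $n$, $K$ and $1/\Delta$. We also treat Lipschitz generative models.

### C. Notation

We write $\mathcal S^{n-1}$ for the unit sphere and $B(x,r)$ for a closed Euclidean ball. The Euclidean norm of a vector or tensor is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_{\rm op}$. For functions, $\langle f,g\rangle=\mathbb E[f(a)g(a)]$ with $a\sim\mathcal N(0,I_n)$, and $L^2$ is the corresponding space. We set $h_u(a)=\mathrm{sign}\langle a,u\rangle$, with $\mathrm{sign}(0)=1$. The Wasserstein distance with Euclidean cost is $W_1$.

The letter $C$ denotes absolute constants. Running times are in the real arithmetic model, with Gaussian sampling and eigendecomposition treated as polynomial-time operations. We often use
$$\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|\le\frac{2\|v-w\|}{\|w\|}\qquad(v,w\ne0).\tag{1}$$

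## II. Two Labels per User

A *population* is a probability distribution over measurable rules $f:\mathbb R^n\to[-1,1]$. Each user independently draws a rule $f$ and two independent examples $a,a'\sim\mathcal N(0,I_n)$. Given these, the labels $b,b'\in\{-1,1\}$ are independent with means $f(a)$ and $f(a')$. We observe $(a,b,a',b')$. For all $\phi,\psi\in L^2$,
$$\mathbb E[bb'\phi(a)\psi(a')]=\mathbb E_f\big[\langle f,\phi\rangle\langle f,\psi\rangle\big].\tag{2}$$

**Definition 1.** A population *contains* a finite measure $\mu$ on $\mathcal S^{n-1}$ if
$$\mathbb E_f\langle f,\phi\rangle^2\ge\int\langle h_u,\phi\rangle^2\,d\mu(u)\qquad\text{for all }\phi\in L^2.\tag{3}$$
A point $x\in\mathcal S^{n-1}$ is *$(\alpha,\epsilon)$-heavy* for $\mu$ if $\mu(B(x,\epsilon))\ge\alpha$.

**Remark 1.** The population $f=h_u$ with $u\sim\mu$ contains $\mu$. More generally, suppose that some users are linear with their own label-flip probability $\eta$, so that $f=(1-2\eta)h_u$, and that the rest are arbitrary. Then the population contains the measure that counts each linear user with weight $(1-2\eta)^2$.

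### A. Upper Bound

Our main result locates all heavy points at once.

**Theorem 1.** *There is an algorithm that, given $\alpha,\epsilon\in(0,\frac12]$, observes at most $n(\alpha\epsilon)^{-C}$ users, runs in time $\mathrm{poly}(n,1/\alpha,1/\epsilon)$, and returns a list of at most $(\alpha\epsilon)^{-C}$ unit vectors. If the population contains $\mu$, then with probability at least $0.99$, every point that is $(\alpha,\epsilon)$-heavy for $\mu$ is within distance $C\epsilon$ of the list.*

#### 1) Proof Outline for Theorem 1

The full proof is in Appendix A. We first record two auxiliary results. Define
$$H_s(a)=\frac{\mathbb E_z[(a+\mathrm iz)^{\otimes s}]}{\sqrt{s!}},\qquad \hat f_s=\mathbb E[f(a)H_s(a)],$$
where $z\sim\mathcal N(0,I_n)$ is independent of $a$. Let $\mathrm{he}_s$ be the orthonormal Hermite polynomial of degree $s$.

**Lemma 1.** *The following hold for unit vectors $u,c,c'$.*

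1. *$\|\hat f_s\|^2\le\langle f,f\rangle$.*
2. *$\langle H_s(a),c^{\otimes s}\rangle=\mathrm{he}_s(\langle a,c\rangle)$, and $\mathbb E[\mathrm{he}_s(\langle a,c\rangle)\mathrm{he}_s(\langle a,c'\rangle)]=\langle c,c'\rangle^s$.*
3. *For $f=h_u$, we have $\hat f_s=\kappa_su^{\otimes s}$, where $\kappa_s^2\ge1/(3s^2)$ for odd $s$.*
4. *For every real tensor $A$ of order $s$, we have $\mathbb E|\langle A,(a+\mathrm iz)^{\otimes s}\rangle|^2\le2^ss!\,\|A\|^2$.*

Parts 1–3 are standard Hermite analysis [18, Ch. 11], with $\kappa_{2j+1}^2=\frac2\pi\binom{2j}{j}4^{-j}/(2j+1)$. For part 4, the monomials in $w=a+\mathrm iz$ are orthogonal and $\mathbb E|w_1|^{2j}=2^jj!$. The left side is therefore $2^ss!$ times the squared norm of the symmetrization of $A$.

**Lemma 2.** *Let $M$ and $\hat M$ be symmetric. Suppose that $M$ has nuclear norm at most $1$ and that $\|\hat M-M\|_{\rm op}\le\theta$. Let $E$ be spanned by the eigenvectors of $\hat M$ whose eigenvalues exceed $2\theta$ in absolute value. Then $\dim E\le1/\theta$, and $|q^\top Mq|\le3\theta$ for every unit $q\perp E$.*

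*Proof.* By Weyl's inequality, $M$ has at least $\dim E$ singular values larger than $\theta$. For unit $q\perp E$, we have $|q^\top\hat Mq|\le2\theta$. ∎

The algorithm has five steps.

1. **Dimension reduction.** We pass to a subspace of dimension $O(1/(\alpha\epsilon^2))$.
2. **Compression.** By (2), we can estimate entries of $\mathbb E_f[\hat f_s\hat f_s^\top]$. This matrix is positive semidefinite with trace at most $1$, so other users cannot cancel a cluster. Applying Lemma 2 at successive orders up to $T=O(\log(1/\alpha))$ gives a small subspace that has substantial overlap with $x^{\otimes T}$ for every heavy $x$.
3. **Rounding.** We contract this subspace against independent Gaussian vectors. With probability $\alpha^{O(1)}$, one of the resulting matrices has a top eigenvector within a small constant distance of $x$.
4. **Localization.** Given a candidate $c$ within $r$ of $x$, we keep users whose two examples are both nearly orthogonal to $c$. This magnifies the neighborhood of $c$ by $1/r$, so Steps 2 and 3 give a candidate within $r/20$ of $x$.
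5. **Pruning.** We test candidates with a univariate Hermite polynomial of high degree. Only polynomially many separated candidates can pass, however many were generated. We can therefore halve $r$ and repeat.

### B. Necessity of the Assumptions

Let $x$ be uniform on $\mathcal S^{n-1}$. A fixed list of $M$ unit vectors comes within distance $1$ of $x$ with probability at most $Me^{-\Omega(n)}$. This has three consequences for lists of size $e^{o(n)}$.

- *One label is not enough.* For $\mu=\frac12(\delta_x+\delta_{-x})$, a single label is independent of both the example and $x$.
- *The labels must come from a common rule.* Let a quarter of the users follow $h_x$. Let the others inspect both examples and report a uniformly random one of the three incorrect label pairs. The data are then independent of $x$.
- *$\Omega(n)$ users are needed, even for $\mu=\delta_x$.* Given the examples and the algorithm's randomness, $N$ users can lead to at most $4^N$ different lists.

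## III. One Label per User in a Hemisphere

The second label supplies positivity. The following geometric condition can supply it instead:
$$\langle u,e\rangle\ge\gamma\quad\text{for all }u\in\mathrm{supp}\,\mu,\text{ for some unknown }e\in\mathcal S^{n-1}.\tag{4}$$
This is a quantitative form of the identification condition in [4], [5]. Classifiers with nonnegative coefficients satisfy it with $\gamma=n^{-1/2}$.

**Theorem 2.** *Suppose that each user provides one pair $(a,h_u(a))$ with $u\sim\mu$, where $\mu$ satisfies (4). There is an algorithm that, given $\alpha,\epsilon\in(0,\frac12]$ and $\gamma>0$, uses $\mathrm{poly}(n,1/\alpha,1/\epsilon,1/\gamma)$ users and time, and returns a list of unit vectors. With probability at least $0.99$, every $(\alpha,\epsilon)$-heavy point is within distance $C\epsilon$ of the list.*

The proof is in Appendix B. The result is consistent with the lower bound in [3], whose hard instances have mean zero and so violate (4).

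## IV. Learning the Whole Distribution

In this section, all users are noiseless and linear, with $u\sim\mu$. Covering balls are centered on the sphere.

### A. Recovery in Wasserstein Distance

**Theorem 3.** *Fix $\epsilon\in(0,\frac12]$ and integers $2\le K\le K'$. Set $\Lambda=\log(K/\epsilon)$ and $\epsilon_1=\epsilon^3/(K\Lambda)$. Suppose that $\mathrm{supp}\,\mu$ can be covered by $K$ balls of radius $\epsilon^2/\Lambda$, and also by $K'$ balls of radius $\epsilon_1$. Suppose further that either*

*(i) each user provides two labels, or*

*(ii) each user provides one label, and (4) holds with $\gamma\ge2\epsilon$.*

*Then, given $\epsilon,K,K'$, we can compute in time $\mathrm{poly}(n,K',1/\epsilon)$ a finitely supported $\nu$ such that $W_1(\mu,\nu)\le C\epsilon$ with probability at least $0.98$. In case (i), $n\cdot\mathrm{poly}(K'/\epsilon)$ users suffice.*

Theorems 1 and 2 provide the locations, so it remains to fit weights. Let $d_{\rm S}(x,y)=\frac1\pi\arccos\langle x,y\rangle$. This is the probability that a Gaussian hyperplane separates $x$ and $y$ [19, Lemma 3.2]. It satisfies $\frac1\pi\|x-y\|\le d_{\rm S}(x,y)\le\frac12\|x-y\|$ [20, Lemma 5]. Set
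$$\Psi(x,y)=\langle h_x,h_y\rangle=1-2d_{\rm S}(x,y)=\tfrac2\pi\arcsin\langle x,y\rangle.$$
For a signed measure $\sigma$, define the positive semidefinite quadratic forms
$$\mathcal E_1(\sigma)=\iint\Psi\,d\sigma\,d\sigma,\qquad\mathcal E_2(\sigma)=\iint(\Psi+\Psi^2)\,d\sigma\,d\sigma.$$
The following lemma is proved in Appendix C.

**Lemma 3.** *Let $\mu,\nu$ be probability measures on $\mathcal S^{n-1}$, with $\mathrm{supp}\,\mu$ covered by $K$ balls of radius $\epsilon^2/\Lambda$. Let $\omega\ge0$ have mass at most $1$ and be supported at $d_{\rm S}$-distance more than $\epsilon$ from every center. If $\sigma$ is a finite signed measure of total mass zero and $\mu-\nu\le\sigma+\omega$, then*
$$W_1(\mu,\nu)\le6\pi\epsilon+\pi\sqrt{K\Lambda\,\mathcal E_2(\sigma)/\epsilon}.$$

*Proof of Theorem 3.* Let $m\in\{1,2\}$ be the number of labels per user. Apply Theorem 1 or 2 with parameters $(\epsilon_1/K',\epsilon_1)$, using the margin $2\epsilon$ in case (ii). Call the resulting list $\mathcal L$.

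Among the $K'$ covering balls, those of mass less than $\epsilon_1/K'$ have total mass at most $\epsilon_1$. The others have heavy centers. Rounding $\mu$ to the nearest point of $\mathcal L$ therefore gives $\mu'$ with $W_1(\mu,\mu')\le C\epsilon_1$. Both kernels are $3$-Lipschitz in each argument, so
$$\mathcal E_m(\mu-\mu')\le6W_1(\mu,\mu')\le C\epsilon_1.$$

For $\nu$ supported on $\mathcal L$, the quantity $\mathcal E_m(\mu-\nu)$ is a convex quadratic in the weights $\nu_c$. Its quadratic part is known. Its linear part is $-2\sum_c\nu_cF_m(c)$, where
$$F_1(c)=\mathbb E[b\,h_c(a)],\qquad F_2(c)=F_1(c)+\mathbb E[bb'h_c(a)h_c(a')].$$
By Hoeffding's inequality, $O(\epsilon_1^{-2}\log(2|\mathcal L|))$ fresh users estimate all of these values to within $\epsilon_1$ with probability $0.99$. Minimizing the estimated quadratic over the simplex to accuracy $\epsilon_1$ gives $\nu$ with $\mathcal E_m(\mu-\nu)\le C\epsilon_1$.

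In case (i), apply Lemma 3 with $\sigma=\mu-\nu$ and $\omega=0$. Since $K\Lambda\epsilon_1/\epsilon=\epsilon^2$, the result follows.

In case (ii), let $\mu^-,\nu^-$ be the images of $\mu,\nu$ under $u\mapsto-u$, and take
$$\sigma=\mu-\nu-\mu^-+\nu^-,\qquad\omega=\mu^-.$$
Then $\mu-\nu\le\sigma+\omega$. Since $\Psi$ is odd and $\Psi^2$ is even in each argument, $\mathcal E_2(\sigma)=4\mathcal E_1(\mu-\nu)$. We may assume that each of the $K$ balls meets $\mathrm{supp}\,\mu$. By (4), each center is then at Euclidean distance at least $2\gamma-\epsilon^2>\pi\epsilon$ from $\mathrm{supp}\,\omega$. Hence Lemma 3 applies again. ∎

### B. Implications for Finite Mixtures

**Corollary 1.** *Let $\mu=\sum_{j=1}^Kw_j\delta_{x_j}$ and $\epsilon\in(0,\frac12]$. With two labels per user, each of the following can be done with probability at least $0.98$.*

1. *We can learn $\mu$ to $W_1$-error $\epsilon$ from $n\cdot\mathrm{poly}(K/\epsilon)$ users in time $\mathrm{poly}(n,K,1/\epsilon)$.*
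2. *Given that $\|x_i-x_j\|\ge\Delta$ for $i\ne j$ and $w_j\ge w_{\min}$, we can recover every $x_j$ and $w_j$ to error $\epsilon$, up to permutation, in time $\mathrm{poly}(n,K,1/\Delta,1/w_{\min},1/\epsilon)$.*

*Under (4), both tasks can be done with one label per user, with time and sample size polynomial in $n$, $1/\gamma$ and the same parameters.*

*Proof.* Part 1 is Theorem 3 with $K'=K$, after decreasing $\epsilon$ by a constant factor. In the one-label case, we also decrease it to at most $\gamma/2$.

For part 2, put $\xi=\min\{\epsilon/3,\Delta/13,w_{\min}/3\}$ and compute $\nu$ with $W_1(\mu,\nu)\le\xi^2$. An optimal coupling moves at most $\xi$ mass farther than $\xi$. Call an atom $c$ of $\nu$ *dense* if $\nu(B(c,2\xi))>\xi$.

Each $B(x_j,\xi)$ has $\nu$-mass at least $w_j-\xi>\xi$, so it contains a dense atom. Conversely, these balls together miss at most $\xi$ of the mass of $\nu$, so every dense atom is within $3\xi$ of some $x_j$. The dense atoms thus form $K$ groups, each of diameter at most $6\xi$, at mutual distance at least $7\xi$.

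Pick one atom $c_j$ from each group. Then $\|c_j-x_j\|\le3\xi$. Moreover, $B(x_j,\xi)\subseteq B(c_j,4\xi)\subseteq B(x_j,7\xi)$, which gives $|\nu(B(c_j,4\xi))-w_j|\le\xi$. ∎

### C. Lipschitz Generative Models

Theorem 3 also covers the generative priors of [21], with the generator unknown.

**Corollary 2.** *Let $\mu$ be supported on the image of the unit ball of $\mathbb R^k$ under an unknown $L$-Lipschitz map into $\mathcal S^{n-1}$, where $L\ge1$. With two labels per user, we can learn $\mu$ to $W_1$-error $\epsilon\le\frac12$ with probability $0.98$, using $n(kL/\epsilon)^{O(k^2)}$ users and time $\mathrm{poly}(n)(kL/\epsilon)^{O(k^2)}$. Under (4) with $\gamma\ge2\epsilon$, one label per user suffices for the same time bound.*

*Proof.* For $r\le1$, the support is covered by $(3L/r)^k$ balls of radius $r$. Set $X=5kL/\epsilon$ and $K=\lceil X^{3k}\rceil$. Then $\Lambda\le5k\log X$, so $3L\Lambda/\epsilon^2\le X^3$ and the first covering condition holds. The second holds with $K'=\lceil(3L/\epsilon_1)^k\rceil=(kL/\epsilon)^{O(k^2)}$. Apply Theorem 3 and rescale $\epsilon$. ∎

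## V. Conclusion

Two labels per user make mixtures of linear classifiers learnable in polynomial time, whereas one label does not for SQ algorithms [3]. One label does suffice under a hemisphere condition.

The degrees of our polynomials are very large, and we have not tried to optimize them. The proofs also rely on Gaussian examples and on threshold responses for the users being recovered. Practical exponents, other example distributions, and smooth response models such as Bradley–Terry remain open.

## Appendix A: Proof of Theorem 1 (Two Labels)

Fix the absolute constants
$$\beta=2^{-8},\qquad\delta=\beta^2/36.$$
We assume $\epsilon\le\delta/10$, since otherwise any nonempty list suffices when $C$ is large. Every estimate uses fresh users, so earlier outputs can be treated as fixed. If a size bound stated below is violated, the algorithm stops and returns an arbitrary unit vector.

### A. Dimension Reduction

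**Lemma 4.** *From $O(n/(\alpha^2\epsilon^4))$ users, we can compute a subspace $\mathcal V$ such that the following holds with probability $0.999$. Its dimension is at most $5/(\alpha\epsilon^2)$, and every $(\alpha,\epsilon)$-heavy point is within $4\epsilon$ of an $(\alpha,5\epsilon)$-heavy point in $\mathcal V$.*

*Proof.* By (2) and Lemma 1, the matrix $M=\mathbb E[bb'aa'^\top]=\mathbb E_f[\hat f_1\hat f_1^\top]$ is positive semidefinite with trace at most $1$. Let $\hat M$ be its symmetrized empirical version, and put $\theta=\alpha\epsilon^2/5$.

For unit $q$, the variable $bb'\langle q,a\rangle\langle q,a'\rangle$ has bounded sub-exponential norm. Bernstein's inequality and a $\frac14$-net [22] give $\|\hat M-M\|_{\rm op}\le\theta$ with probability $0.999$ from $O(n/\theta^2)$ users. Let $\mathcal V$ be the subspace in Lemma 2.

For unit $q\perp\mathcal V$, condition (3) gives $\frac2\pi\int\langle q,u\rangle^2d\mu\le3\theta$. If $x$ is heavy, the $\mu$-average of $\langle q,u\rangle^2$ over $B(x,\epsilon)$ is thus at most $\epsilon^2$. Hence $|\langle q,x\rangle|\le2\epsilon$ for all such $q$, and $x$ is within $2\epsilon$ of $\mathcal V$. By (1), its normalized projection is within $4\epsilon$ of $x$, and is therefore $(\alpha,5\epsilon)$-heavy. ∎

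If $\mathcal V=\{0\}$, there are no heavy points. Otherwise, identify $\mathcal V$ with $\mathbb R^d$, and write $\bar u$ for the projection of $u$ onto $\mathcal V$. Tensors over $\mathcal V$ are also regarded as tensors over $\mathbb R^n$.

### B. Compression

Let $T=2J+1$. A *chain* is a sequence $V_0,\dots,V_J$ of matrices with orthonormal columns, with dimensions compatible with the recursion
$$W_0=I_d,\qquad U_j=W_jV_j,\qquad W_{j+1}=U_j\otimes I_{d^2}.$$
The columns of $W_j$ are orthonormal tensors of order $2j+1$, and so are those of $U_j$. Write $P=U_JU_J^\top$.

Only the matrices $V_j$ are stored. The following two operations take time polynomial in their total size.

- For $w\in\mathbb C^d$, the vector $y_j=W_j^\top w^{\otimes(2j+1)}$ is computed by $y_0=w$ and $y_{j+1}=(V_j^\top y_j)\otimes w\otimes w$.
- For $d\times d$ matrices $O_1,\dots,O_T$, we have
$$\mathrm{Tr}[P(O_1\otimes\dots\otimes O_T)]=\mathrm{Tr}\,E_J,\tag{5}$$
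where $E_0=V_0^\top O_1V_0$ and $E_j=V_j^\top(E_{j-1}\otimes O_{2j}\otimes O_{2j+1})V_j$.

Call the chain *$\theta$-good for $\mu$* if every $V_j$ has at most $1/\theta$ columns and
$$\int\langle W_jq,\bar u^{\otimes(2j+1)}\rangle^2d\mu(u)\le9T^2\theta\quad\text{for all unit }q\text{ with }V_j^\top q=0.\tag{6}$$

**Lemma 5.**

1. *If the population contains $\mu$, then we can compute a $\theta$-good chain with probability $1-\zeta$ from $\mathrm{poly}(d,2^T,1/\theta,1/\zeta)$ users. The time is polynomial in this number and $n$.*
2. *For any $\theta$-good chain and any $(\alpha,\delta)$-heavy $x\in\mathcal V$,*
$$\|Px^{\otimes T}\|\ge e^{-\delta^2T}-3T^{3/2}\sqrt{\theta/\alpha}.$$

*Proof.* For part 1, suppose that $W_j$ has been constructed. Put $s=2j+1$ and
$$M_j=\mathbb E_f\big[(W_j^\top\hat f_s)(W_j^\top\hat f_s)^\top\big].$$
This matrix is positive semidefinite with trace at most $1$. For each user, draw independent $z,z'\sim\mathcal N(0,I_d)$ and compute
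$$Y=\frac{\mathrm{Re}\,W_j^\top(\bar a+\mathrm iz)^{\otimes s}}{\sqrt{s!}},\qquad Y'=\frac{\mathrm{Re}\,W_j^\top(\bar a'+\mathrm iz')^{\otimes s}}{\sqrt{s!}}.$$
By (2), $\mathbb E[bb'YY'^\top]=M_j$. The vectors $Y,Y'$ are independent, so part 4 of Lemma 1 bounds the second moment of each entry by $4^s$. The symmetrized average $\hat M_j$ over $N$ users therefore satisfies
$$\mathbb E\|\hat M_j-M_j\|^2\le(d^2/\theta)^24^T/N.$$
By Markov's inequality, a polynomial $N$ gives $\|\hat M_j-M_j\|_{\rm op}\le\theta$ with probability $1-\zeta/T$.

Let $V_j$ be an orthonormal basis of the subspace in Lemma 2. For unit $q$ with $V_j^\top q=0$, apply (3) to $\phi=\langle H_s(\cdot),W_jq\rangle$. This gives
$$\kappa_s^2\int\langle W_jq,\bar u^{\otimes s}\rangle^2d\mu\le q^\top M_jq\le3\theta,$$
which implies (6).

For part 2, let $\mathbb E_x$ denote expectation over $u$ drawn from $\mu$ conditioned on $B(x,\delta)$. Put $A=\mathbb E_x[\bar u^{\otimes T}]$. Then $\|A\|\le1$, and since $x\in\mathcal V$,
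$$\langle A,x^{\otimes T}\rangle=\mathbb E_x\langle u,x\rangle^T\ge(1-\delta^2/2)^T\ge e^{-\delta^2T}.\tag{7}$$

The matrices $Q_j=W_j(I-V_jV_j^\top)W_j^\top$ are orthogonal projections. They telescope as $I-P=\sum_{j=0}^JQ_j\otimes I$, so
$$\|(I-P)A\|^2=\sum_{j=0}^J\|(Q_j\otimes I)A\|^2.$$
For random vectors $v$ and $w$, applying Cauchy–Schwarz to each coordinate of $w$ gives
$$\|\mathbb E[v\otimes w]\|^2\le\|\mathbb E[vv^\top]\|_{\rm op}\,\mathbb E\|w\|^2.$$
Take $v=Q_j\bar u^{\otimes(2j+1)}$ and $w=\bar u^{\otimes(T-2j-1)}$. We have $\|w\|\le1$, and (6) gives $\|\mathbb E_x[vv^\top]\|_{\rm op}\le9T^2\theta/\alpha$. Summing over $j$ yields $\|(I-P)A\|^2\le9T^3\theta/\alpha$.

Finally, $\langle A,x^{\otimes T}\rangle\le\|Px^{\otimes T}\|+\|(I-P)A\|$. Combining this with (7) completes the proof. ∎

### C. Rounding

One *trial* draws independent $g_1,\dots,g_T\sim\mathcal N(0,I_d)$. For $0\le s<T$, define the positive semidefinite $d\times d$ matrix $B_s$ by
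$$y^\top B_sy=\mathrm{Tr}\big[P\,(g_1g_1^\top\otimes\dots\otimes g_sg_s^\top\otimes yy^\top\otimes I)\big].$$
Its entries can be computed by (5). The trial returns a top unit eigenvector of each $B_s$, together with its negative.

**Lemma 6.** *Suppose that $\mathrm{rank}\,P\le R$. Let $x\in\mathbb R^d$ be a unit vector, and put $p=\|Px^{\otimes T}\|^2$. If $\sqrt R\,e^{-\beta^4T/320}\le p/2$, then a trial returns a vector within $\beta$ of $x$ with probability at least $p^4/(16R^23^T)$.*

*Proof.* We first prove a bound for a single Gaussian vector $g$. If $\Sigma$ is positive semidefinite with trace $1$ and $\lambda=x^\top\Sigma x$, then
$$\varrho:=\mathbb E\Big[\sqrt{g^\top\Sigma g}\;|\langle g,x\rangle|\Big]\le1-\frac{(1-\lambda)^2}{20}.\tag{8}$$
To see this, write $X=\langle g,x\rangle^2$ and $Y=g^\top\Sigma g$. Both have mean $1$, and $\mathbb E[Y\mid X]=\lambda X+1-\lambda$. Since $\mathbb EX^2=3$ and $\mathbb EX^3=15$,
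$$\mathbb E[(X-Y)(X-1)]=2(1-\lambda),\qquad\mathbb E[(X+Y)(X-1)^2]\le20.$$
Factor $X-Y=(\sqrt X-\sqrt Y)(\sqrt X+\sqrt Y)$ and apply Cauchy–Schwarz. This gives $4(1-\lambda)^2\le40(2-2\varrho)$, which is (8).

Next, let $G=g_1\otimes\dots\otimes g_T$. Put $Z_s=\mathrm{Tr}\,B_s$ for $s<T$, and $Z_T=\|PG\|^2$. Then
$$Z_{s+1}=g_{s+1}^\top B_sg_{s+1},\qquad\mathbb EZ_T=Z_0\le R.$$
Call step $s$ *successful* if $Z_s>0$ and $x^\top B_sx\ge(1-\beta^2/4)Z_s$. In that case, all eigenvalues of $B_s/Z_s$ other than the largest are at most $\beta^2/4$. The top eigenvector $v$ then satisfies $\langle v,x\rangle^2\ge1-\beta^2/2$, so one of $\pm v$ is within $\beta$ of $x$.

Let $\mathcal A$ be the event that some step is successful, and define
$$D_s=\sqrt{Z_s}\,\prod_{i\le s}|\langle g_i,x\rangle|\cdot\mathbf 1\{\text{steps }0,\dots,s-1\text{ are unsuccessful}\}.$$
Whether step $s$ is successful is determined by $g_1,\dots,g_s$. If it is successful, or if $Z_s=0$, then $D_{s+1}=0$. Otherwise, (8) applies to $\Sigma=B_s/Z_s$ with $1-\lambda>\beta^2/4$. In every case,
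$$\mathbb E[D_{s+1}\mid g_1,\dots,g_s]\le(1-\beta^4/320)D_s.$$
It follows that $\mathbb ED_T\le\sqrt R\,e^{-\beta^4T/320}\le p/2$.

On the other hand, $\sqrt{Z_T}\ge|\langle Px^{\otimes T},G\rangle|$ and $\mathbb E[GG^\top]=I$. Therefore
$$\mathbb E\big[\sqrt{Z_T}\,|\langle x^{\otimes T},G\rangle|\big]\ge\mathbb E\big[\langle Px^{\otimes T},G\rangle\langle x^{\otimes T},G\rangle\big]=p.$$
Subtracting the bound on $\mathbb ED_T$ and applying Hölder's inequality with exponents $(2,4,4)$, we obtain
$$\frac p2\le\mathbb E\big[\sqrt{Z_T}\,|\langle x^{\otimes T},G\rangle|\,\mathbf 1_{\mathcal A}\big]\le\sqrt R\;3^{T/4}\,\mathbb P(\mathcal A)^{1/4}.$$
This is the claimed bound. ∎

**Lemma 7.** *From $\mathrm{poly}(d,1/\alpha,1/\zeta)$ users, we can compute in polynomial time a list of $\mathrm{poly}(d,1/\alpha,1/\zeta)$ unit vectors in $\mathcal V$. With probability $1-\zeta$, every $(\alpha,\delta)$-heavy point of $\mathcal V$ is within $1/128$ of the list.*

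*Proof.* Let $T$ be the least positive odd integer with $e^{\delta^2T}\ge48T^{3/2}/\sqrt\alpha$, so that $T=O(\log(1/\alpha))$. Set
$$\theta=\frac{\alpha e^{-2\delta^2T}}{36T^3},\qquad R=\frac1\theta.$$
Compute a $\theta$-good chain with failure probability $\zeta/2$. By Lemma 5, every heavy $x\in\mathcal V$ has $p\ge e^{-2\delta^2T}/4$. Since $\beta^4/320\ge4\delta^2$,
$$\sqrt R\,e^{-\beta^4T/320}\le6T^{3/2}\alpha^{-1/2}e^{-3\delta^2T}\le e^{-2\delta^2T}/8\le p/2.$$
By Lemma 6, each trial succeeds for $x$ with probability at least $\alpha^C$.

The set of heavy points in $\mathcal V$ contains a $\beta$-net of itself of size at most $(3/\beta)^d$. After $O(\alpha^{-C}(d+\log(2/\zeta)))$ independent trials, every net point has been approximated with probability $1-\zeta/2$. Every heavy point is then within $2\beta=1/128$ of an output. ∎

### D. Localization

For a unit vector $c\in\mathcal V$ and $r\in(0,1]$, put
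$$S=I-(1-r)cc^\top,\qquad u^S=\frac{Su}{\|Su\|}.$$
Let $\mu^S$ be the image of $\mu$ under $u\mapsto u^S$. Note that $S$ maps $\mathcal V$ onto itself.

**Lemma 8.**

1. *We can simulate users from a population that contains $\mu^S$. Each original user yields one simulated user with probability $r^2$.*
2. *If $x$ is $(\alpha,\epsilon')$-heavy for $\mu$, then $x^S$ is $(\alpha,2\epsilon'/r)$-heavy for $\mu^S$.*
3. *Suppose that $r=1$ or $\|x-c\|\le r$. If $\|y-x^S\|\le1/128$, then $S^{-1}y/\|S^{-1}y\|$ is within $r/20$ of $x$.*

*Proof.* For part 1, let $w(a)=\exp(-(r^{-2}-1)\langle a,c\rangle^2/2)\le1$. The density of $\mathcal N(0,S^2)$ with respect to $\mathcal N(0,I)$ is $w/r$. Accept a user with probability $w(a)w(a')$, and output $(S^{-1}a,b,S^{-1}a',b')$. Acceptance has probability $r^2$ regardless of $f$. An accepted user is thus a user from the population of rules $f\circ S$.

For $\phi\in L^2$, the function $\tilde\phi=(\phi\circ S^{-1})w/r$ is in $L^2$, and $\langle f\circ S,\phi\rangle=\langle f,\tilde\phi\rangle$ for every rule $f$. Since $h_u\circ S=h_{u^S}$, applying (3) to $\tilde\phi$ shows that the new population contains $\mu^S$.

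Part 2 follows from (1), since $\|Sx\|\ge r$ and $\|S\|_{\rm op}\le1$.

Part 3 is immediate if $r=1$. Otherwise, $\|x-c\|\le r$ gives $\|Sx\|\le\sqrt2r$. Splitting $y-x^S$ into its components along $c$ and orthogonal to $c$, we get
$$\|Sx\|\,S^{-1}y=x+tc+q=(1+t)x+\big(t(c-x)+q\big),$$
where $|t|\le\sqrt2/128$ and $\|q\|\le\sqrt2r/128$. The last bracket has norm at most $2\sqrt2r/128$. By (1), the error after normalization is at most $4\sqrt2r/(128-\sqrt2)<r/20$. ∎

### E. Pruning

**Lemma 9.** *Let $r\in(0,1]$ and $\epsilon'\le r/80$, and let $\mathcal C$ be a finite set of unit vectors. From $\mathrm{poly}(|\mathcal C|,1/\alpha,1/r,1/\zeta)$ users, we can compute in polynomial time a set $\mathcal L\subseteq\mathcal C\cup(-\mathcal C)$ such that, with probability $1-\zeta$:*

- *$|\mathcal L|\le(\alpha r)^{-C}$;*
- *every $(\alpha,\epsilon')$-heavy point within $r/20$ of $\mathcal C$ is within $r/2$ of $\mathcal L$.*

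*Proof.* Let $D$ be the least positive odd integer with $e^{Dr^2/128}\ge9D^2/\alpha$, and put $\tau=e^{-Dr^2/64}$. Then $D=O(r^{-2}\log(1/(\alpha r)))$ and $(\alpha r)^C\le\tau\le1/2$. Define
$$\psi_c(a)=\mathrm{he}_D(\langle a,c\rangle),\qquad\Gamma(c)=\mathbb E_f\langle f,\psi_c\rangle^2.$$
We use the following two properties, for any unit vector $c$ and any finite set $\mathcal M$ of unit vectors:
$$\Gamma(c)\ge\frac1{3D^2}\int\langle u,c\rangle^{2D}d\mu(u),\qquad\sum_{c\in\mathcal M}\Gamma(c)\le\Big\|\big(\langle c,c'\rangle^D\big)_{c,c'\in\mathcal M}\Big\|_{\rm op}.\tag{9}$$
The first follows from (3) and Lemma 1. The second holds because the displayed matrix is the Gram matrix of the functions $\psi_c$, and $\langle f,f\rangle\le1$.

By (2), $\Gamma(c)$ is the mean of $bb'\psi_c(a)\psi_c(a')$. This variable has second moment $1$ and is computed by the Hermite recurrence. By Chebyshev's inequality and a union bound, we can estimate $\Gamma(c)$ to within $\tau$ for all $c\in\mathcal C$.

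Retain the candidates whose estimate is at least $2\tau$. Among them, choose a maximal subset $\mathcal M$ in which distinct points satisfy $\min_\pm\|c\pm c'\|>r/4$. Return $\mathcal L=\mathcal M\cup(-\mathcal M)$.

Every $c\in\mathcal M$ has $\Gamma(c)\ge\tau$, and distinct points of $\mathcal M$ satisfy $|\langle c,c'\rangle|^D\le e^{-Dr^2/32}=\tau^2$. Thus (9) gives $|\mathcal M|\tau\le1+|\mathcal M|\tau^2$, and so $|\mathcal L|\le4/\tau$.

Now let $x$ be heavy, and let $c\in\mathcal C$ satisfy $\|x-c\|\le r/20$. Every unit $u\in B(x,\epsilon')$ has $\|u-c\|\le r/16$, and hence $\langle u,c\rangle\ge e^{-r^2/256}$. By (9) and the choice of $D$,
$$\Gamma(c)\ge\frac\alpha{3D^2}e^{-Dr^2/128}\ge3\tau.$$
So $c$ is retained, and $x$ is within $r/20+r/4<r/2$ of $\mathcal L$. ∎

### F. Completing the Proof

Compute $\mathcal V$ by Lemma 4. Put $\epsilon'=5\epsilon$ and $r_l=2^{-l}$, and let $\mathcal L_0$ consist of any unit vector in $\mathcal V$. For $l=0,1,\dots$, as long as $r_l\ge2\epsilon'/\delta$, do the following.

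1. For each $c\in\mathcal L_l$, run Lemma 7 on the population localized at $(c,r_l)$. Map each output $y$ to $S^{-1}y/\|S^{-1}y\|$.
2. Apply Lemma 9 with $r=r_l$ to all of these vectors. Call the result $\mathcal L_{l+1}$.

Suppose that all calls succeed. We claim that for every $l\ge1$, each $(\alpha,\epsilon')$-heavy $x\in\mathcal V$ is within $r_l$ of $\mathcal L_l$.

For the induction step, choose $c\in\mathcal L_l$ within $r_l$ of $x$, or any $c$ if $l=0$. By part 2 of Lemma 8, $x^S$ is $(\alpha,\delta)$-heavy. Lemma 7 and part 3 of Lemma 8 then give a candidate within $r_l/20$ of $x$. Since $\epsilon'\le\delta r_l/2\le r_l/80$, Lemma 9 shows that $x$ is within $r_{l+1}$ of $\mathcal L_{l+1}$.

The loop runs at least once because $\epsilon\le\delta/10$, and it stops with $r_l<10\epsilon/\delta$. By Lemma 4, every $(\alpha,\epsilon)$-heavy point is within $(4+10/\delta)\epsilon$ of the final list.

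There are $O(\log(1/\epsilon))$ rounds. Every $\mathcal L_l$ has size at most $(\alpha\epsilon)^{-C}$, and this bound does not depend on $\zeta$ or on earlier list sizes. The total number of calls is therefore $\mathrm{poly}(1/(\alpha\epsilon))$. By a Chernoff bound, $O(r^{-2}(N+\log(1/\zeta)))$ original users supply $N$ localized users with probability $1-\zeta$. Taking $\zeta$ to be a sufficiently large fixed power of $\alpha\epsilon$ makes the total failure probability at most $0.01$.

Since $d\le5/(\alpha\epsilon^2)$, only Lemma 4 uses a number of users that depends on $n$. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2 (One Label)

We run the loop of Appendix A with
$$\mathcal V=\mathbb R^n,\qquad\epsilon'=\epsilon,\qquad\alpha\text{ replaced by }\chi\alpha,\quad\text{where }\chi=\epsilon\gamma n^{-3/2}.$$
A point is $(\alpha,\epsilon)$-heavy for $\mu$ exactly when it is $(\chi\alpha,\epsilon)$-heavy for $\chi\mu$.

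Lemma 4 is no longer needed. Elsewhere, the data were used in three places: to localize, to construct a good chain, and to estimate a statistic satisfying (9). We replace each in turn, using the identity
$$\mathbb E[b\,H_p(a)]=\kappa_p\int u^{\otimes p}d\mu(u)\qquad(p\text{ odd}).\tag{10}$$

**Localization.** Accept an example with probability $w(a)$ and output $(S^{-1}a,b)$. Acceptance has probability $r$, and the output is a one-label user from $\mu^S$. With $e'=S^{-1}e/\|S^{-1}e\|$, every $u\in\mathrm{supp}\,\mu$ satisfies
$$\langle u^S,e'\rangle=\frac{\langle u,e\rangle}{\|Su\|\,\|S^{-1}e\|}\ge r\gamma\ge\epsilon\gamma,\tag{11}$$
since $r\ge\epsilon$ throughout the loop. Parts 2 and 3 of Lemma 8 are unchanged.

**Constructing the chain.** We construct a chain that is $\theta$-good for $\chi\mu^S$. Given $W_j$, put $s=2j+1$ and $p=2s+1$. For $i=1,\dots,n$, define
$$M^{(i)}=\int u_i\,(W_j^\top u^{\otimes s})(W_j^\top u^{\otimes s})^\top d\mu^S(u).$$
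Each of these matrices has nuclear norm at most $1$. For a localized user $(a,b)$, let $v=a+\mathrm iz$ with an independent $z\sim\mathcal N(0,I_n)$. By (10) for $\mu^S$, the matrix
$$\frac b{\kappa_p\sqrt{p!}}\,\mathrm{Re}\big[v_i\,(W_j^\top v^{\otimes s})(W_j^\top v^{\otimes s})^\top\big]$$
has mean $M^{(i)}$. By Lemma 1, its entries have second moment at most $3p^22^p$. Hence $\mathrm{poly}(n,2^T,1/\theta,1/\zeta)$ users estimate all $M^{(i)}$ to spectral error $n\theta$ with probability $1-\zeta/T$.

Apply Lemma 2 to each matrix with $n\theta$ in place of $\theta$. Let $V_j$ be an orthonormal basis for the sum of the $n$ resulting subspaces. It has at most $1/\theta$ columns. For unit $q$ with $V_j^\top q=0$, inequality (11) gives
$$\epsilon\gamma\int\langle W_jq,u^{\otimes s}\rangle^2d\mu^S\le\sum_ie'_i\,q^\top M^{(i)}q\le3n^{3/2}\theta.$$
This implies (6) for $\chi\mu^S$. The construction does not use $e'$.

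**The pruning statistic.** For the original population, define
$$\Gamma(c)=\Big\|\int u\,\langle u,c\rangle^{2D}d\mu(u)\Big\|.$$
Taking the inner product with $e$ gives $\Gamma(c)\ge\gamma\int\langle u,c\rangle^{2D}d\mu$. This implies the first inequality in (9) for $\chi\mu$. For the second,
$$\sum_{c\in\mathcal M}\Gamma(c)\le\int\sum_{c\in\mathcal M}\langle u^{\otimes D},c^{\otimes D}\rangle^2d\mu(u)\le\big\|(\langle c,c'\rangle^D)_{c,c'\in\mathcal M}\big\|_{\rm op}.$$

To estimate $\Gamma(c)$, contract (10) for $p=2D+1$ with $c^{\otimes2D}$. Writing $t=\langle a,c\rangle$, we obtain
$$\int u\,\langle u,c\rangle^{2D}d\mu=\frac1{\kappa_{2D+1}}\mathbb E\Big[b\Big(c\,\mathrm{he}_{2D+1}(t)+\frac{(a-tc)\,\mathrm{he}_{2D}(t)}{\sqrt{2D+1}}\Big)\Big].$$
Each coordinate inside the expectation has second moment at most $1$. So polynomially many users estimate all the required values of $\Gamma$ to within $\tau$.

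With these replacements, the rest of Appendix A applies as written. Its cost is polynomial in $n$ and $1/(\chi\alpha\epsilon)$, which proves Theorem 2. ∎

## Appendix C: Proof of Lemma 3 (Wasserstein Stability)

We compare the measures on a random hyperplane partition. Hyperplane hashing and the use of random partitions for transport distances are standard; see [23]. Put $\tau=\Lambda/\epsilon$, and draw a $\mathrm{Poisson}(\tau)$ number of Gaussian hyperplanes. Partition the sphere into cells according to their sign vectors. Two fixed points $x,y$ share a cell with probability $e^{-\tau d_{\rm S}(x,y)}$.

### A. Comparison of Kernels

We first show that
$$\mathbb E\sum_{\text{cells }F}\sigma(F)^2=\iint e^{-\tau d_{\rm S}}\,d\sigma\,d\sigma\le\frac\tau2\mathcal E_2(\sigma).\tag{12}$$
With $t=\langle x,y\rangle$ and $\lambda=\tau/\pi$, the kernel equals $e^{-\pi\lambda/2}e^{\lambda\arcsin t}$.

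The function $g(t)=e^{\lambda\arcsin t}=\sum_jg_jt^j$ solves $(1-t^2)g''-tg'=\lambda^2g$. Hence
$$g_1=\lambda,\qquad g_2=\frac{\lambda^2}2,\qquad g_{j+2}=\frac{j^2+\lambda^2}{(j+1)(j+2)}\,g_j.$$
Let $c_j$ be the coefficient of $t^j$ in $\arcsin t+\arcsin^2t$. Then $c_1=c_2=1$, and for $j\ge1$ the $c_j$ satisfy the same recurrence with $\lambda=0$. The product formulas for $\cosh$ and $\sinh$ give
$$g_j\le\lambda c_j\prod_{i\ge1\text{ odd}}\Big(1+\frac{\lambda^2}{i^2}\Big)=\lambda c_j\cosh\frac{\pi\lambda}2\qquad(j\text{ odd}),$$
$$g_j\le\frac{\lambda^2}2c_j\prod_{i\ge2\text{ even}}\Big(1+\frac{\lambda^2}{i^2}\Big)=\frac\lambda\pi c_j\sinh\frac{\pi\lambda}2\qquad(j\ge2\text{ even}).$$

The coefficient of $t^j$ in $\Psi+\Psi^2$ is $2c_j/\pi$ for odd $j$ and $4c_j/\pi^2$ for even $j$. So for every $j\ge1$, the coefficient $e^{-\pi\lambda/2}g_j$ is at most $\tau/2$ times the corresponding coefficient of $\Psi+\Psi^2$.

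All of these series have nonnegative coefficients and converge at $t=1$, so they can be integrated term by term. Moreover,
$$\iint\langle x,y\rangle^jd\sigma\,d\sigma=\Big\|\int x^{\otimes j}d\sigma\Big\|^2$$
is nonnegative, and it vanishes for $j=0$. This proves (12).

### B. Construction of a Coupling

Call a cell *marked* if it contains one of the $K$ centers, and put $Z=\sum_{F\text{ marked}}|\sigma(F)|$. By Cauchy–Schwarz and (12),
$$\mathbb EZ\le\sqrt{K\tau\,\mathcal E_2(\sigma)}.$$

Call a point *bad* if it shares a cell with a center at $d_{\rm S}$-distance more than $\epsilon$. A fixed point is bad with probability at most $Ke^{-\tau\epsilon}=\epsilon$. A fixed point of $\mathrm{supp}\,\mu$ lies in an unmarked cell with probability at most $\tau\epsilon^2/\Lambda=\epsilon$. Every point of $\mathrm{supp}\,\omega$ that lies in a marked cell is bad.

In each marked cell $F$, match mass $\min\{\mu(F),\nu(F)\}$ between $\mu$ and $\nu$. Match the remaining mass arbitrarily. Since $\mu-\nu\le\sigma+\omega$, the remaining mass is at most
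$$\mu(\text{unmarked})+Z+\omega(\text{bad}).$$
Two points in the same marked cell are within $d_{\rm S}$-distance $2\epsilon$ unless one of them is bad. Since $d_{\rm S}\le1$, the $d_{\rm S}$-cost of the coupling is at most
$$2\epsilon+\mu(\text{bad})+\nu(\text{bad})+\mu(\text{unmarked})+Z+\omega(\text{bad}).$$
Its expectation is at most $6\epsilon+\mathbb EZ$. Euclidean distance is at most $\pi d_{\rm S}$, and the lemma follows. ∎
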